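# Rationals Beat Floats in Saturated Decoders, Even without Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill, Sabharwal, and Smith (2022) proved that saturated transformers recognize every language over the rationals, but only languages in $\mathsf{TC}^0$ over floats. Their rational construction needs a prime-valued position encoding and a black-box activation. We ask whether the rationals keep any advantage once both are removed, and we show that under causal masking they do.

We give an explicit language recognized by an 11-layer saturated transformer over the rationals that uses dot-product scores, ReLU networks, and one unit computing $x/(1+x^2)$. No constant-depth causal saturated transformer over floats recognizes it, even with arbitrary size-preserving internal functions and $n^{1/4}$ steps of chain of thought. Quantitatively, $L$ layers need $n^{\Omega(1/L)}/O(L^2)$ bits per token. The proof is unconditional. Over the reals, layer normalization can replace the special unit.

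## 1 Introduction

A formal model of a transformer has to say what a number is. Merrill et al. (2022) found that this choice can matter enormously. With rational values, a saturated attention head can store the whole input in a sum of prime reciprocals, and an unrestricted activation can then decide any language. With floats, every vector has $O(\log n)$ bits, and the network falls into $\mathsf{TC}^0$.

Later work suggests that this gap might be an artifact of the unrestricted activation. Chiang (2025) placed exact rational transformers with ordinary components in uniform $\mathsf{TC}^0$. With polynomial padding, logarithmic and polynomial precision have the same power (Merrill and Sabharwal, 2025; Svete et al., 2026). Dooley et al. (2026) showed that real-valued transformers can make only limited use of their infinitely many bits. In the other direction, the sharp precision separations of Chakrabarti et al. (2026) concern a single layer, which leaves open whether extra layers can always make up for lost precision.

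We therefore ask: *if the rational transformer loses its black boxes and its prime embedding, while the float transformer keeps arbitrary internal functions and may have any constant depth, can the rational transformer still do more?*

For decoders, meaning causally masked transformers, the answer is yes.

| Datatype | Layers | Internal functions | Recognizes $\mathrm{AVG}_\rho$? |
|---|---|---|---|
| Rationals | $11$ | ReLU networks and one unit $\rho(x)=x/(1+x^2)$ | Yes |
| Floats | $O(1)$ | any size-preserving functions | No |
| Floats | $o(\log n/\log\log n)$ | any, with polylogarithmic width, heads, and precision | No |

*Table 1: Results for causal saturated transformers on the language of §3.4. Both negative results allow $n^{1/4}$ generated tokens.*

The separation requires a new lower bound. The closest earlier result is due to Chen, Peng, and Wu (2024). For each $L$, they give a task on which an $L$-layer decoder needs the product of its width, number of heads, and precision to exceed $n^{2^{-4L}}$. That task becomes easy at low precision with one more layer, or with $L$ steps of chain of thought. Our bound holds for one language at all depths, raises the exponent from $2^{-4L}$ to $\Omega(1/L)$, and survives $n^{1/4}$ steps of chain of thought.

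## 2 Roadmap

In §3 we define the model and the language. In §4 we recognize the language with exact arithmetic.

In §5 we show that the language can express the sign of a polynomial of any degree $k$. The values of the variables take many tokens to write down, but the polynomial itself takes few, and it comes last.

In §6 we bound how much a float transformer can learn about an earlier part of its input. In §7 we show that, with fewer than $k$ layers, its output is almost uncorrelated with the polynomial modulo a prime. In §8 we show that this correlation is smaller than the probability that the polynomial vanishes, which gives the separation.

## 3 Definitions and Notation

Logarithms are in base $2$.

### 3.1 Datatypes

We follow Merrill et al. (2022). The *size* of a rational is the number of bits in its reduced numerator and denominator. The *floats* $\mathbb F$ are the rationals whose denominator is a power of two. Addition and multiplication are exact in both $\mathbb Q$ and $\mathbb F$. A function is *size-preserving* if its output size is at most a constant multiple of its input size.

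### 3.2 Transformers

A *causal saturated transformer* has $L$ layers, $H$ heads, and width $m$. It starts from $v_{0,i}=\phi(w_i,i)$. In layer $\lambda$, a head at position $i$ gives each $j\le i$ a score that depends on $v_{\lambda-1,i}$ and $v_{\lambda-1,j}$. If $\mathcal M$ is the set of positions with the highest score, the head returns

$$|\mathcal M|^{-1}\sum_{j\in\mathcal M}v_{\lambda-1,j}.$$

Over $\mathbb F$, the factor $|\mathcal M|^{-1}$ is replaced by a float depending only on $|\mathcal M|$. An activation function computes $v_{\lambda,i}$ from $v_{\lambda-1,i}$ and the head outputs.

By causality, $v_{\lambda,i}$ depends only on $w_1\cdots w_i$. We write $v_\lambda(x)$ for the layer-$\lambda$ vector at the last position of a string $x$.

**Definition 1.** Let $\sigma:[-1,1]\to[-1,1]$. A *$\sigma$-transformer* is a causal saturated transformer, evaluated exactly, in which:

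1. the embedding is the one-hot code of $w_i$ followed by $(1,i,i^2,1/i)$;
2. the scores are bilinear forms with rational coefficients;
3. the activations are ReLU networks with rational weights, except for one unit, in one layer, that applies $\sigma$.

Our main examples are

$$\rho(x)=\frac{x}{1+x^2},\qquad \nu(x)=\frac{x}{\sqrt{1+x^2}}.$$

A $\rho$-transformer is a size-preserving transformer over $\mathbb Q$. It uses only operations that Merrill et al. (2022, Appendix B) list for feedforward networks. A $\nu$-transformer is real-valued. Up to a constant factor, $\nu(x)$ is the first coordinate of the layer normalization of $(x,-x,1,-1)$.

### 3.3 Language Recognition

A $\sigma$-transformer accepts $w$ if a designated coordinate of $v_L(w)$ is positive.

Our lower bounds allow more. The transformer may depend on the input length $n$, and it may generate a *chain of thought*. At each step, an arbitrary function of the last layer-$L$ vector accepts, rejects, or appends a token from a finite vocabulary.

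### 3.4 The Averaging Language

The alphabet consists of the digits $-1,0,1$ and the terminators $\#_1,\dots,\#_5$. A *row of type $r$* is a string $a_1\cdots a_d\#_r$ with $d\ge0$ digits. Every string ending in a terminator splits uniquely into rows. The *value* of a row is

$$\frac{a_1y_1+\dots+a_dy_d}{d+1},$$

where the $y_j$ depend on its type:

- For $r=1$, every $y_j$ is $1$.
- For $r\in\{2,3,4\}$, $y_j$ is the value of the $j$th row of type $r-1$.
- For $r=5$, $y_j$ is $\sigma$ applied to the value of the $j$th row of type $4$.

If the row referred to does not occur earlier in the string, then $y_j=0$. All values lie in $[-1,1]$.

**Definition 2.** $\mathrm{AVG}_\sigma$ is the set of strings that end with a row of type $5$ whose value is positive.

Informally, a string lists the weights of a network with one nonlinear layer, and the task is to find the sign of that network's output.

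## 4 What Can Exact Averages Compute?

**Theorem 1.** *For every $\sigma$, an 11-layer $\sigma$-transformer recognizes $\mathrm{AVG}_\sigma$.*

*Proof.* ReLU networks can compare integers. They can also multiply $y\in[-1,1]$ by a bit $e$, because

$$ey=\mathrm{ReLU}(y+2e-1)-e.$$

Hence they can multiply $y$ by a digit.

*Counting (layers 1 and 2).* Let $c^r_i$ be one plus the number of symbols $\#_r$ strictly before position $i$. Let $c_i$ be one plus the number of all terminators strictly before $i$. Each of these six counts lies in $[1,i]$.

For each count $c$, a uniform head and the embedded value $1/i$ give $c/i$. In the second layer, the bilinear score $(2cj-j^2)/i$ is maximized only at $j=c$, so the head retrieves $c$ and $c^2$ from the embedding of that position. This lookup is standard (cf. Barceló et al., 2024).

*Rows (layer 3).* A *row head* uses the score $2c_ic_j-c_j^2$. It averages over the positions $j\le i$ in the row containing $i$. If $\mu$ is the average of these positions, then the offset of $i$ in its row is $o_i=2(i-\mu)+1$. Treating terminators as the digit $0$, the same head leaves the value of each type-1 row at its terminator.

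*Remaining types (layers 4 to 11).* We spend two layers on each $r=2,\dots,5$, treating every row as if it had type $r$. The first layer uses the score

$$2o_i\,c^{r-1}_j-(c^{r-1}_j)^2+[w_j=\#_{r-1}].$$

If $o_i<c^{r-1}_i$, its unique maximizer is the terminator of the $o_i$th row of type $r-1$. Position $i$ fetches the value stored there, and multiplies it by its own digit and by the bit $[o_i<c_i^{r-1}]$. In the second layer, a row head averages these products. This leaves the correct value at every terminator of type $r$.

Between the stages $r=4$ and $r=5$, we apply $\sigma$ to the stored value. The output is the last stored value multiplied by $[w_i=\#_5]$. ∎

### 4.1 Discussion

This transformer has no black box, and its embedding does not mention primes. Prime denominators arise by themselves when it averages over rows of prime length. The simulation of Chiang (2025, Lemma 5 and Theorem 7) also handles division, so $\mathrm{AVG}_\rho$ lies in uniform $\mathsf{TC}^0$. The $\mathsf{TC}^0$ upper bound for floats therefore cannot give the separation.

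## 5 Polynomials from Averages

For §§5–8, fix integers $k\ge2$ and $K\ge1$, and let

$$B=24k^2K,\qquad n\ge B^{12k},\qquad t=\lfloor n^{1/4}\rfloor\ge B^{3k}. \tag{1}$$

Fix a prime $q$ with $2^{t-1}<q<2^t$.

### 5.1 The Forest Polynomial

Take a forest with levels $1,\dots,k$. It has $B$ roots, and each node at a level below $k$ has $B$ children. Thus level $\ell$ has $B^\ell$ nodes. Give each node $u$ a label $z_u\in\{0,\dots,q-1\}$, and define

$$V_u=\begin{cases}z_u&\text{if $u$ is a leaf},\\ z_u\sum_{u'\text{ child of }u}V_{u'}&\text{otherwise.}\end{cases}$$

Let $\varepsilon_u=1$ on half of the roots and $\varepsilon_u=-1$ on the other half. Set

$$F=\sum_{u\text{ root}}\varepsilon_uV_u.$$

So $F$ is a signed sum, over root-to-leaf paths, of the product of the labels on the path. Probabilities and expectations always refer to independent uniform labels.

**Lemma 1.** $\Pr[F=0]\ge2^{-t(k+1)}$.

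*Proof.* $F$ is the difference of two independent, identically distributed integers in $[0,B^kq^k)$. They coincide with probability at least $(B^kq^k)^{-1}$. Now use $B^k\le2^t$ and $q<2^t$. ∎

### 5.2 Encoding the Polynomial

**Definition 3.** The function $\sigma$ is *$(k,C)$-regular* if it is $k$ times continuously differentiable on $[0,1/C]$, if $\sigma^{(k)}(0)\ne0$, and if

$$\left|\frac{\sigma^{(k)}(\xi)}{\sigma^{(k)}(0)}-1\right|\le C\xi\qquad\text{for }0\le\xi\le1/C.$$

Regularity is preserved when $C$ increases.

Encode a label as the type-3 row consisting of its $t$ binary digits, least significant first. Let $Z_\ell$ be the concatenation of these rows over level $\ell$. Its length is $(t+1)B^\ell$.

**Lemma 2.** *Suppose $\sigma$ is $(k,2^t)$-regular. There are strings $h,x_0,x_1$, independent of the labels, with $|x_0|=|x_1|\le t$, such that for $\delta\in\{0,1\}$ the string*

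$$h\,Z_kZ_{k-1}\cdots Z_1\,x_\delta$$

*has length $n$ and belongs to $\mathrm{AVG}_\sigma$ if and only if $F\ge\delta$.*

The proof uses two known devices. Sums of fractions with prime denominators represent long numbers, as in Hesse et al. (2002) and Merrill et al. (2022). Finite differences of a smooth activation approximate products, as in Lin et al. (2017).

*Proof.* Let $P$ be the product of the first $s=t(k+4)$ primes, so $P\ge2^s$.

*The header.* For $0\le j<t$ and each prime $p\mid P$, choose $a_{j,p}\in[0,p)$ with $a_{j,p}\,(P/p)\equiv2^j\pmod p$. By the Chinese remainder theorem,

$$\sum_{p\mid P}\frac{a_{j,p}}p=\frac{2^j}P+\kappa_j\qquad\text{for an integer }0\le\kappa_j<s.$$

The header $h$ contains the following rows.

- It has $N_1=(t+2)s$ rows of type 1. For each pair $(j,p)$, one row has $p-1$ digits, of which $a_{j,p}$ are ones and the rest are zeros. Its value is $a_{j,p}/p$. The other $2s$ rows are $1\#_1$, with value $1/2$.
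- It has one row of type 2 for each $j$, with $N_1$ digits. This row adds the rows $(j,p)$ and subtracts $2\kappa_j$ rows of value $1/2$. Its value is $2^j/(P(N_1+1))$.
- It has $k$ rows of type 3, each encoding the label $1$. We call them the *unit rows*.

A type-3 row encoding $z$ then has value $z/(P(N_1+1)(t+1))$. Together with $Z_k,\dots,Z_1$, there are $N_3\le2B^k$ rows of type 3.

*The suffix.* Form a list of $2B^k+1$ signed *paths*, each a set of $k$ rows of type 3. Each root-to-leaf path appears twice, with the sign of its root. The unit rows form one more path, with sign $1-2\delta$. The signed sum of the label products over this list is the odd integer $2F+1-2\delta$, which is positive exactly when $F\ge\delta$.

For each listed path and each subset $S$ of it, $x_\delta$ contains a type-4 row with $N_3$ digits, equal to $1$ on $S$ and $0$ elsewhere. Its value is $\eta\sum_{u\in S}z_u$, where

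$$\eta=\frac1{P(N_1+1)(t+1)(N_3+1)}\le2^{-t(k+4)}.$$

The suffix ends with one type-5 row. Its digit for a given path and subset $S$ is the product of $(-1)^{k-|S|}$, the sign of the path, and the sign of $\sigma^{(k)}(0)$.

*Correctness.* For a path with labels $z_1,\dots,z_k$,

$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\sigma\Big(\eta\sum_{i\in S}z_i\Big)=\int_0^{\eta z_1}\!\!\cdots\!\int_0^{\eta z_k}\sigma^{(k)}(\xi_1+\dots+\xi_k)\,d\xi_k\cdots d\xi_1.$$

The argument of $\sigma^{(k)}$ is at most $k2^t\eta\le2^{-t}$. By regularity, the integral equals $\eta^k\sigma^{(k)}(0)\,z_1\cdots z_k\,(1+\theta)$ with $|\theta|\le k2^{2t}\eta$. The last row's value is therefore a positive multiple of $2F+1-2\delta+E$, where

$$|E|\le3B^k\cdot2^{tk}\cdot k2^{2t}\eta\le2^{t(k+3)}\eta<1.$$

Hence it has the sign of $2F+1-2\delta$.

*Length.* There are at most $3\cdot2^kB^k$ rows of type 4, so

$$|x_\delta|\le3\cdot2^kB^k(N_3+2)+1\le B^{3k}\le t.$$

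By (1), $s\le t\log t$. The $s$th prime is at most $2s\ln s\le4t\log^2t$. So the type-1 rows have total length at most $8t^3\log^3t$, and the whole string has length at most $10t^3\log^3t$. Since $t\ge96^6$, this is at most $t^4\le n$. To reach length exactly $n$, prepend copies of $\#_5$ to $h$. No row refers to them. ∎

## 6 Bandwidth of Float Transformers

The lower bound uses only one property of floats: a token can summarize any earlier interval in a few bits. Chen et al. (2024) introduced this communication view of decoders, together with the idea of splitting the input into segments of decreasing length.

**Definition 4.** A causal transformer has *bandwidth $K$* if the following holds on all strings of length at most $2n$. For every layer $\lambda$, position $i$, and interval $I\subseteq[1,i-1]$, there is a $K$-bit *message* such that:

1. the message is a function of the layer-$(\lambda-1)$ vectors at the positions in $I\cup\{i\}$;
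2. $v_{\lambda,i}$ is a function of the message and the layer-$(\lambda-1)$ vectors at the positions in $[1,i]\setminus I$.

These functions may depend on $\lambda$, $i$, and $I$. We also require the vocabulary of generated tokens to have size at most $2^K$.

**Lemma 3.** *Suppose a causal saturated transformer over $\mathbb F$ has a fixed vocabulary, and all its scores and vector entries have size at most $b$. Then it has bandwidth $O(Hm(b+\log n))$. In particular, a fixed transformer with size-preserving internal functions has bandwidth $O(\log n)$.*

*Proof.* For each head, the message contains the highest score in $I$, the number of positions in $I$ attaining it, and the sum of their vectors. Together with the vectors outside $I$, this determines the head output. Each coordinate of the sum is a multiple of $2^{-b}$ with magnitude at most $2n\cdot2^b$, so it takes $O(b+\log n)$ bits.

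With size-preserving functions, the embeddings have size $O(\log n)$, and each layer takes size $b$ to size $O(b+\log n)$. Hence $b=O(\log n)$ throughout, as in Merrill et al. (2022, Theorem 4). ∎

Softmax heads whose unnormalized weights are floats of size at most $b$ obey the same bound. There the message is the sum of the weights and the weighted sum of the vectors.

## 7 Removing One Layer at a Time

Fix a causal transformer with $k-1$ layers and bandwidth $K$, and write

$$X_\ell=h\,Z_k\cdots Z_\ell.$$

We will remove the last layer of the transformer and the last level of the input together. Each step doubles the number of continuations under consideration, so we need a notion that allows several of them.

**Definition 5.** An *$(\ell,\lambda,S)$-test* is a function $g(X_\ell)$ with $|g|\le1$ that is determined by the vectors

$$v_j(X_\ell\,y),\qquad y\in\mathcal C,\quad0\le j\le\lambda.$$

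Here $\mathcal C$ is a fixed set of at most $S$ nonempty strings, closed under taking nonempty prefixes, with $|X_\ell y|\le2n$ for all $y\in\mathcal C$.

Below, $z$ denotes both a labeling of level $\ell$ and the string encoding it, so that $X_\ell=X_{\ell+1}z$.

**Lemma 4.** *Let $g$ be an $(\ell,\lambda,S)$-test with $\ell<k$ and $\lambda\ge1$. There is a map $c(X_{\ell+1},z)$ taking at most $2^{S\lambda K}$ values such that:*

1. *$g(X_{\ell+1}z)$ is a function of $X_{\ell+1}$ and $c(X_{\ell+1},z)$;*
2. *for all fixed $z,z'$, the indicator of $c(X_{\ell+1},z)=c(X_{\ell+1},z')$ is an $(\ell+1,\ \lambda-1,\ 2S+2(t+1)B^\ell)$-test.*

*Proof.* Let $I$ be the interval occupied by $z$. For each $y\in\mathcal C$ and each layer $j=1,\dots,\lambda$, let $c$ list the message from $I$ to the last position of $X_{\ell+1}zy$. This takes at most $S\lambda K$ bits.

For the first claim, we recover all vectors $v_j(X_{\ell+1}zy)$ by induction on $j$. At layer $0$ they depend only on fixed tokens and positions. At layer $j$, each is determined by its message and by the layer-$(j-1)$ vectors outside $I$. Those before $I$ are determined by $X_{\ell+1}$, by causality. Those after $I$ belong to prefixes of $y$, and are known by induction.

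For the second claim, $c(X_{\ell+1},z)$ is determined by the vectors of layers at most $\lambda-1$ at positions in $I$ and after it. So we may take as continuations all nonempty prefixes of $zy$ and $z'y$ with $y\in\mathcal C$. There are at most $2(S+|z|)$ of them. ∎

Let $\psi(x)=\exp(2\pi\sqrt{-1}\,x/q)$. We combine Lemma 4 with repeated use of the Cauchy–Schwarz inequality, in the manner of Babai, Nisan, and Szegedy (1992).

**Theorem 2.** *Let $1\le\ell\le k$, and let $g$ be an $(\ell,\ k-\ell,\ 5tB^{\ell-1})$-test. Give each node $u$ of level $\ell$ a coefficient $a_u\in\mathbb Z/q\mathbb Z$, with at most a fraction $(\ell-1)/k$ of the coefficients equal to zero. Then*

$$\Big|\,\mathbb E\Big[g(X_\ell)\,\psi\Big(\sum_ua_uV_u\Big)\Big]\Big|\le2^{-tB^\ell/(8k)}.$$

*Proof.* We use downward induction on $\ell$.

**Base case.** For $\ell=k$, the test reads only layer-$0$ vectors of fixed continuations, so it is constant. The values $V_u=z_u$ are independent and uniform modulo $q$, and some $a_u$ is nonzero. The expectation is $0$.

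**Inductive case.** Let $\ell<k$, and call the expectation $\beta$. Write $X=X_{\ell+1}$. For $u$ in level $\ell$, let $W_u=\sum_{u'\text{ child of }u}V_{u'}$. Then $V_u=z_uW_u$, and $W_u$ depends only on $X$.

Take $c$ from Lemma 4. It has at most $\Gamma=2^{5tkKB^{\ell-1}}$ values. By the first part of that lemma,

$$|\beta|\le\mathbb E_X\sum_\gamma\Big|\,\mathbb E_z\Big[[c(X,z)=\gamma]\ \psi\Big(\sum_ua_uz_uW_u\Big)\Big]\Big|.$$

Apply Cauchy–Schwarz over $X$ and $\gamma$, and expand the square using an independent copy $z'$ of $z$. This gives

$$|\beta|^2\le\Gamma\cdot\mathbb E_{z,z'}\ \mathbb E_X\Big[[c(X,z)=c(X,z')]\ \psi\Big(\sum_ua_u(z_u-z'_u)W_u\Big)\Big]. \tag{2}$$

Call $(z,z')$ *bad* if $z_u=z'_u$ on more than a fraction $1/k$ of level $\ell$. A union bound over sets of nodes shows that this has probability at most

$$2^{B^\ell}q^{-B^\ell/k}\le2^{-tB^\ell/(2k)},$$

since $q>2^{t-1}$ and $t\ge2k+2$.

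Now fix a pair that is not bad. In the inner expectation of (2), each child $u'$ of $u$ contributes $V_{u'}$ with coefficient $a_u(z_u-z'_u)$. As $q$ is prime, at most a fraction $\ell/k$ of these coefficients vanish. By the second part of Lemma 4, the indicator is an $(\ell+1,\ k-\ell-1,\ S')$-test with

$$S'=10tB^{\ell-1}+2(t+1)B^\ell\le5tB^\ell.$$

By induction, the inner expectation has magnitude at most $2^{-tB^{\ell+1}/(8k)}\le2^{-tB^\ell/(2k)}$.

Adding the contributions of the two kinds of pairs,

$$|\beta|^2\le2\Gamma\cdot2^{-tB^\ell/(2k)}.$$

Since $B=24k^2K$, we have $2\Gamma\le2^{6tkKB^{\ell-1}}=2^{tB^\ell/(4k)}$. Therefore $|\beta|^2\le2^{-tB^\ell/(4k)}$. ∎

## 8 Separating the Datatypes

Theorem 2 concerns $F$ modulo $q$, while the language concerns only the sign of $F$. The two are linked because the event $F=0$ forces $\psi(F)=1$. Chattopadhyay, Lovett, and Vinyals (2019) similarly studied an integer identity by reducing it modulo primes.

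**Theorem 3.** *Let $k,K,n,t$ satisfy (1), and let $\sigma$ be $(k,2^t)$-regular. No causal transformer with fewer than $k$ layers, bandwidth $K$, and at most $t$ generated tokens decides $\mathrm{AVG}_\sigma$ on all strings of length $n$.*

*Proof.* Suppose one does. By adding identity layers, we may assume that it has exactly $k-1$ layers.

For $\delta\in\{0,1\}$ and a string $y$ of at most $t$ tokens, let $g_{\delta,y}(X_1)$ indicate that, on input $X_1x_\delta$, the transformer generates exactly $y$ and then accepts. This event is determined by the last-layer vectors along the fixed continuation $x_\delta y$. So $g_{\delta,y}$ is a $(1,\ k-1,\ 2t)$-test. There are at most $2^{K(t+1)}$ choices of $y$.

By Lemma 2, $\sum_yg_{\delta,y}=[F\ge\delta]$. Hence

$$\Pr[F=0]=\mathbb E\big[([F\ge0]-[F\ge1])\,\psi(F)\big]=\sum_y\mathbb E\big[(g_{0,y}-g_{1,y})\,\psi(F)\big].$$

Apply Theorem 2 with $\ell=1$ and $a_u=\varepsilon_u$. Since $B/(8k)=3kK$, we obtain

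$$\Pr[F=0]\le2\cdot2^{K(t+1)}\cdot2^{-3tkK}\le2^{t+2-3tk}<2^{-t(k+1)}.$$

This contradicts Lemma 1. ∎

**Corollary 3.1.** *$\mathrm{AVG}_\rho$ is recognized by a $\rho$-transformer over $\mathbb Q$. It is not recognized by any causal saturated transformer over $\mathbb F$ with size-preserving internal functions, even with $n^{1/4}$ steps of chain of thought.*

*More generally, let $\sigma$ be analytic at $0$ with infinitely many nonzero Taylor coefficients. Then $\mathrm{AVG}_\sigma$ is recognized by a $\sigma$-transformer, but by no causal transformer with constant depth, bandwidth $n^{o(1)}$, and at most $n^{1/4}$ generated tokens.*

*Proof.* The positive claims are Theorem 1. Given a depth $L\ge1$, choose $k>L$ with $\sigma^{(k)}(0)\ne0$. Then $\sigma$ is $(k,C)$-regular for some constant $C$. If $K=n^{o(1)}$, the hypotheses of Theorem 3 hold for all large $n$. Lemma 3 gives the claim about floats. ∎

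The general statement covers layer normalization, through $\nu$, as well as GELU, SiLU, and $\tanh$.

**Corollary 3.2.** *Let $\sigma\in\{\rho,\nu\}$. Suppose a causal transformer with $L\ge1$ layers, bandwidth $K$, and at most $n^{1/4}$ generated tokens decides $\mathrm{AVG}_\sigma$ at length $n$. Then*

$$K>\frac{n^{1/(12L+24)}}{24(L+2)^2}.$$

*In particular, polylogarithmic bandwidth requires $L=\Omega(\log n/\log\log n)$.*

*Proof.* Let $k$ be the odd member of $\{L+1,L+2\}$. If the inequality fails, then (1) holds. By Appendix A, $\sigma$ is $(k,k2^{k+2})$-regular, and $k2^{k+2}\le2^t$. This contradicts Theorem 3. ∎

### 8.1 Discussion

The gap arises in the suffix $x_\delta$. It has enough tokens to hold every label of the forest as an exact number, so the exact transformer evaluates all paths there at once. Over floats the labels do not fit in the suffix, and Theorem 3 shows that each level of the forest then costs a layer.

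Some polynomial limit on the number of extra tokens is necessary. With enough polynomial padding, log-precision transformers recognize all of uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025), which contains $\mathrm{AVG}_\rho$.

Multiplication without division already gives an exponential gap in depth. The function $\sigma(x)=x^{2^j}$ is $(2^j,1)$-regular. So 11 attention layers and $j\ge1$ exact squarings recognize a language for which floats need at least $2^j$ layers.

The result has three limits. First, the lower bound uses causal masking, which the original model of Merrill et al. (2022) does not have. Unmasked transformers simulate constant-depth symmetric circuits, so lower bounds against them at every depth run into open problems in circuit complexity (Chen et al., 2024). Second, we need a unit that is not piecewise linear, and we do not settle the case of ReLU activations alone. Third, our hard inputs have exponentially small margins, so the theorem does not predict that quantization harms trained models on typical inputs.

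## 9 Conclusion

For decoders, the difference between rationals and floats does not depend on black-box activations or prime embeddings. Exact averaging and one rational unit recognize a language that floats cannot recognize at any constant depth, although both models lie in $\mathsf{TC}^0$. It remains open whether exact averaging and ReLU alone are enough, and whether $\mathrm{AVG}_\rho$ requires bandwidth $n^{\epsilon}$ for an $\epsilon>0$ that does not depend on the depth.

## Appendix A: Regularity of $\rho$ and $\nu$

Let $\sigma\in\{\rho,\nu\}$, and write $\sigma(x)=\sum_jc_jx^j$ for $|x|<1$. The even coefficients vanish. For $\rho$ we have $c_{2j+1}=(-1)^j$, and for $\nu$ we have $c_{2j+1}=(-1)^j\binom{2j}j4^{-j}$. In both cases $|c_j|\le1$ for all $j$, and $|c_k|\ge1/k$ for odd $k$. For $0\le\xi\le1/4$,

$$\left|\frac{\sigma^{(k)}(\xi)}{k!}-c_k\right|\le\sum_{j\ge1}\binom{k+j}k\xi^j\le2^k\sum_{j\ge1}(2\xi)^j\le2^{k+2}\xi.$$

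Dividing by $|c_k|$ shows that $\sigma$ is $(k,k2^{k+2})$-regular for every odd $k$.
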